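# A short proof of the solvability of the general capacity problem in metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gabriel proved that the general capacity problem in metric spaces has an optimal solution if some feasible measure has finite cost, the cost function is inf-compact and bounded away from zero, and the nonnegative kernel is bounded and upper semicontinuous in the variable of integration. We prove this theorem by a direct covering construction, without tightness, weak convergence or Prohorov's Theorem.

*2020 Mathematics Subject Classification:* 90C48, 90C05, 28A12.

*Keywords and phrases:* General capacity problem; Existence of optimal measures; Metric outer measures.

## 1 Introduction

Let $X$ and $Y$ be metric spaces, and let $f:Y\to\mathbb R$, $g:X\to\mathbb R$ and $\varphi:X\times Y\to\mathbb R$ be nonnegative Borel functions. By a measure we mean a nonnegative Borel measure. These data define the *general capacity* (GC) problem:

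$$(1.1)\qquad \mathbf{GC}\quad \text{minimize}\quad \langle\mu,f\rangle:=\int_Y f\,d\mu$$

$$(1.2)\qquad \text{subject to:}\quad \int_Y\varphi(x,y)\,\mu(dy)\ge g(x)\quad\forall x\in X.$$

A measure $\mu$ on $Y$ satisfying (1.2) is called *feasible*, and $\mathcal F$ denotes the set of such measures. We look for a feasible measure whose cost equals

$$(1.3)\qquad \inf(\mathrm{GC}):=\inf\{\langle\mu,f\rangle\mid\mu\in\mathcal F\}.$$

The problem comes from electrostatics and potential theory; see [2, 8] for compact spaces. Gabriel [6] removed the compactness of the spaces and proved solvability under Assumption 2.1 below. He shows that a minimizing sequence is tight and obtains a weak limit from Prohorov's Theorem. He then passes to the limit in the cost and in the constraints by approximating semicontinuous functions with continuous ones. Most of the work lies in Prohorov's Theorem, which is usually proved through the Riesz representation theorem or a construction in several stages [3, Section 5]. Shorter proofs of it use Kolmogorov's extension theorem [4] or couplings [1].

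Our proof rests on the observation that GC needs less than a weak limit. If we use $f\,d\mu$ as the unknown, the cost becomes the total mass, and the constraints involve only the masses of *compact* sets. So it is enough to find a measure that is not too large on $Y$ and not too small on compact sets. One covering formula, (2.2) below, gives such a measure. Besides elementary integration, we use only Carathéodory's construction of measures, as in the definition of Hausdorff measure.

The ingredients have well-known antecedents. Lemma 2.4 is a selection principle of Helly type, and we claim no novelty for its statement. The closest argument known to us is Billingsley's proof of Prohorov's Theorem [3, Section 5] (see also [9, Section 3.2], and [10] for related compactness results), from which we take the idea of following a diagonal selection by an outer measure. That proof passes from compact sets to open sets to arbitrary sets, and must establish subadditivity and measurability along the way. In (2.2), countable covers make subadditivity automatic, and the lower limit gives measurability by Carathéodory's criterion. Weighting measures by an inf-compact function is also standard; see [7] for linear programs on countable spaces. Finally, our use of level sets and Fatou's Lemma is borrowed from the usual proof of the portmanteau theorem.

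## 2 Solvability of GC

Our hypotheses are those of [6].

**Assumption 2.1**

(a) *Some finite measure in $\mathcal F$ has finite cost.*

(b) *The function $f$ is inf-compact, that is, $K_r:=\{y\in Y\mid f(y)\le r\}$ is compact for every real $r$. In addition, $f\ge\epsilon_0$ for some constant $\epsilon_0>0$.*

(c) *For every $x\in X$, the function $\varphi(x,\cdot)$ is upper semicontinuous (u.s.c.) and bounded above.*

Part (b) has two immediate consequences. The function $f$ is lower semicontinuous (l.s.c.), because each $K_r$ is closed. The space $Y=K_1\cup K_2\cup\cdots$ is separable, because it is a countable union of compact metric spaces.

In [6] it is also noted that inf-compactness may be replaced by the condition that $f$ is l.s.c. and $\inf_{Y\setminus C_n}f\to\infty$ for some compact sets $C_n\uparrow Y$. This case is included here, since each $K_r$ is then a closed subset of some $C_n$.

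**Theorem 2.2** (Gabriel [6]) *If Assumption 2.1 holds, then there is a finite measure $\mu^*\in\mathcal F$ with $\langle\mu^*,f\rangle=\inf(\mathrm{GC})<\infty$.*

The proof needs one definition and one lemma.

**Definition 2.3** *An outer measure on $Y$ is a monotone, countably subadditive function $\nu$ from the subsets of $Y$ to $[0,\infty]$ with $\nu(\emptyset)=0$. It is called metric if $\nu(A\cup B)=\nu(A)+\nu(B)$ whenever $A$ and $B$ are at positive distance.*

We quote two textbook facts about Carathéodory's construction [5, Proposition 1.10, Theorem 1.11 and Proposition 11.16].

(C1) If $\lambda$ is a nonnegative function on the open subsets of $Y$ with $\lambda(\emptyset)=0$, then the infimum of $\sum_i\lambda(U_i)$ over the countable open covers $\{U_i\}$ of a set defines an outer measure.

(C2) The restriction of a metric outer measure to the Borel sets is a measure.

**Lemma 2.4** *Let $\{\nu_n\}$ be finite measures on a separable metric space $Y$, with $\nu_n(Y)\to m<\infty$. Then there is a measure $\nu$ such that, along a subsequence,*

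$$(2.1)\qquad \nu(Y)\le m\quad\text{and}\quad \nu(K)\ge\limsup_n\nu_n(K)\quad\text{for all compact }K\subset Y.$$

**Proof.** Let $\mathcal V$ be the countable family of all finite unions of members of a countable base of $Y$. By diagonal selection, pass to a subsequence along which $\nu_n(V)$ converges for every $V\in\mathcal V$. For open $U$ put $\lambda(U):=\liminf_n\nu_n(U)$, and for $A\subset Y$ put

$$(2.2)\qquad \nu(A):=\inf\Big\{\sum_{i=1}^\infty\lambda(U_i)\ \Big|\ U_i\text{ open},\ A\subset\bigcup_{i=1}^\infty U_i\Big\}.$$

By (C1), $\nu$ is an outer measure, and $\nu(Y)\le\lambda(Y)=m$.

Two sets $A$ and $B$ at positive distance lie in disjoint open sets $G$ and $H$. An open cover $\{U_i\}$ of $A\cup B$ thus gives covers $\{U_i\cap G\}$ of $A$ and $\{U_i\cap H\}$ of $B$. Since lower limits are superadditive,

$$\lambda(U_i\cap G)+\lambda(U_i\cap H)\le\lambda(U_i).$$

Summing over $i$ and taking the infimum, we get $\nu(A)+\nu(B)\le\nu(A\cup B)$. The reverse inequality is subadditivity. So $\nu$ is metric, and by (C2) it is a measure on the Borel sets.

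Now let $\{U_i\}$ be an open cover of a compact set $K$. The basic sets contained in some $U_i$ cover $K$, so finitely many of them do. Grouping these by the index $i$, we get sets $V_1,\dots,V_k\in\mathcal V$, possibly empty, that cover $K$ and satisfy $V_i\subset U_i$. Hence

$$\limsup_n\nu_n(K)\le\sum_{i=1}^k\lim_n\nu_n(V_i)\le\sum_{i=1}^\infty\lambda(U_i).$$

The infimum over all covers gives (2.1). ■

**Remark 2.5** *The lemma neither assumes tightness nor asserts weak convergence. For the unit masses at the points $n=1,2,\dots$ of $\mathbb R$, for instance, (2.1) holds with $\nu=0$. Such a loss of mass does no harm below, where mass is cost and the constraints are read on compact sets.*

**Proof of Theorem 2.2.** By Assumption 2.1(a), $m:=\inf(\mathrm{GC})$ is finite. Choose $\mu_n\in\mathcal F$ of finite cost with $\langle\mu_n,f\rangle\to m$, and put $d\nu_n:=f\,d\mu_n$. Then $\nu_n(Y)\to m$. Take the subsequence and the measure $\nu$ of Lemma 2.4, and define

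$$d\mu^*:=\frac1f\,d\nu .$$

Then $\mu^*(Y)\le m/\epsilon_0<\infty$ and $\langle\mu^*,f\rangle=\nu(Y)\le m$. It only remains to check (1.2), since a feasible measure cannot cost less than $m$.

Fix $x\in X$ and a constant $c>0$ with $\varphi(x,\cdot)\le c$. The function $\psi:=\varphi(x,\cdot)/f$ takes values in $[0,T]$, where $T:=c/\epsilon_0$. For $t>0$, the set

$$L_t:=\{\psi\ge t\}=\{\varphi(x,\cdot)-tf\ge0\}$$

is closed, because $\varphi(x,\cdot)-tf$ is u.s.c. It is contained in $K_{c/t}$, and so it is compact. Recall that $\langle\rho,\psi\rangle=\int_0^T\rho(L_t)\,dt$ for every finite measure $\rho$. Therefore (2.1) and Fatou's Lemma, applied to the uniformly bounded functions $t\mapsto\nu_n(L_t)$ on $(0,T]$, give

$$
\begin{aligned}
\int_Y\varphi(x,y)\,\mu^*(dy)=\int_0^T\nu(L_t)\,dt
&\ge\limsup_n\int_0^T\nu_n(L_t)\,dt\\
&=\limsup_n\int_Y\varphi(x,y)\,\mu_n(dy)\ \ge\ g(x).
\end{aligned}
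$$

As $x$ was arbitrary, $\mu^*$ is feasible, and hence optimal. ■
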